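# Rescaled margin algorithm: amplifying a constant fraction of the maximal margin in logarithmically many calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a learning algorithm attains a known fraction $c$ of the maximal margin $\gamma^*$ on every linearly separable training set. We show that it can be used as a black box to attain any fraction $1-\alpha$. The rescaled margin algorithm (RMA) calls it on translated and rescaled copies of the examples. After $T$ calls the margin is at least $\gamma^*\sqrt{1-(1+c^2)^{-T}}$, whatever the dimension, the number of examples and their radius $R$. In an oracle model that contains RMA, no deterministic reduction guarantees more than $\gamma^*\sqrt{1-(1-c^2)^T}$ in high dimension. Deterministic reductions that only translate the data need $\Omega(1/\alpha)$ calls instead of $O(\log(1/\alpha))$. For fixed $c$, the rescaling raises $K=R^2/\gamma^{*2}$ only to $O(K/\alpha)$. As a consequence, for data in the unit ball with a known lower bound $\gamma$ on the margin, $\tilde O((\alpha\gamma^2)^{-1/3})$ matrix–vector products suffice. For $\alpha\le1/4$ and $\gamma\le1/\sqrt2$ this is optimal among deterministic algorithms, up to logarithms. RMA works with kernels, and the logarithmic number of calls extends to $\ell_p$ margins, $1<p<\infty$, if the dimension may be increased.

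*Keywords:* Perceptron algorithm; Large margin classifiers; Black-box reductions; Oracle complexity

## 1. Introduction

The maximal margin hyperplane, on which the support vector machine (SVM) [4] is based, is the solution of a quadratic program. A hyperplane with a constant fraction of that margin is much easier to construct. A perceptron with a threshold already attains one third [14].

Many algorithms have been designed to close the remaining gap without quadratic programming (e.g. [8,15,16]). Among them, the incremental margin algorithm (IMA) of Leite and Fonseca Neto [15] is organized as a reduction. It calls a perceptron repeatedly, each time asking for a larger margin, and this perceptron subtracts a *margin vector* from an example before using it in a correction. The bound given for reaching a fraction $1-\alpha$ is $O(K/\alpha^2)$ updates, where $K=R^2/\gamma^{*2}$. The analysis is tied to one update rule, but it suggests a general question. Can every procedure that finds a moderately large margin be made to find a nearly maximal one, merely by changing the data that it sees? The question resembles the one answered by boosting for the error rate [20]. Here the weak hypotheses already classify all examples correctly, and the result has to be a single hyperplane.

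We prove that the answer is yes, and determine the number of calls needed.

* Any algorithm that attains a known fraction $c$ on separable data yields a fraction $1-\alpha$ in $\lceil\ln(1/\alpha)/\ln(1+c^2)\rceil$ calls (Theorem 4.1). A feasible solution and a certificate of its quality are available after each call.
* For deterministic reductions in an oracle model, the rate $\ln(1+c^2)$ is optimal within a factor that is below $1.3$ for $c\le1/2$ and tends to one as $c\to0$ (Theorem 6.1). Subtracting a margin vector without rescaling is exponentially slower in the worst case (Theorem 6.2).
* For fixed $c$, an algorithm that attains the fraction $c$ at cost $K^\beta$, $\beta>0$, attains $1-\alpha$ at cost $O((K/\alpha)^\beta)$. Asking directly for an additive error $\alpha\gamma^*$ usually gives $(K/\alpha^2)^\beta$. A converse reduction shows that $K/\alpha$ is the right parameter (Proposition 4.2).

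The last result improves the best bounds known to us on the number of products with the data matrix. These are $\tilde O((K/\alpha)^{1/2})$ [10] and, from the algorithm of Karmarkar et al. [12], $\tilde O((K/\alpha^2)^{1/3})$. Given bounds on the radius and the margin, we obtain $\tilde O((K/\alpha)^{1/3})$, and a theorem of Kornowski and Shamir [13] shows that this exponent is optimal for deterministic algorithms (Corollary 4.3).

Section 2 fixes the notation. Section 3 describes one rescaling step, and Section 4 the complete algorithm and its consequences. Kernels and other norms are treated in Section 5, lower bounds in Section 6, and Section 7 concludes.

## 2. Preliminaries

As in [15], hyperplanes pass through the origin of a Hilbert space $\mathscr F$, the feature space. We multiply each feature vector by its label, so that a training set is a list $Z=\{x_1,\dots,x_m\}\subset\mathscr F$. The *score* of $w$ on $x_i$ is $\langle w,x_i\rangle$, and the *margin* of $w\ne0$ is
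$$\gamma(w)=\min_i\langle w,x_i\rangle/\|w\|.$$
Let $P$ be the convex hull of $Z$. The set is *separable* if $0\notin P$, and then
$$\gamma^*=\max_w\gamma(w)=\min_{x\in P}\|x\|.$$
We put $R=\max_i\|x_i\|$ and call $K=R^2/\gamma^{*2}\ge1$ the *condition number*. For $0<\alpha<1$, a *$(1-\alpha)$-approximation* is a vector $w$ with $\gamma(w)\ge(1-\alpha)\gamma^*$.

For $0<c<1$, a *$c$-learner* is any procedure that, given a separable set, returns a unit vector with at least $c$ times the maximal margin of that set. For example, start from $w=0$ and add $x_i$ to $w$ whenever $\langle w,x_i\rangle\le R^2$. After $t$ updates we have $t\gamma^*\le\|w\|\le R\sqrt{3t}$. The procedure therefore stops after at most $3K$ updates, with $\|w\|\le3R^2/\gamma^*$, and it is a $\frac13$-learner.

Adapting a term of [15], we call $q\neq0$ a *margin vector* if $\langle q,x_i-q\rangle\ge0$ for all $i$, that is, if $\gamma(q)\ge\|q\|$. If a closed convex set contains $Z$ but not the origin, then its point of least norm is a margin vector, by the optimality condition for projections.

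## 3. Margin rescaling step (MRS)

Suppose that we hold a margin vector $q$ and a number $\Gamma>\|q\|$ with $\Gamma\ge\gamma^*$. Put
$$G=\Gamma^2-\|q\|^2,\qquad r(x)=\frac{x-q}{\sqrt G},\qquad s(x)=\frac{2\langle q,x-q\rangle}{G}.$$
Then $s\ge0$ on $P$, and the fraction of the gap $G$ by which $\|x\|^2$ exceeds $\|q\|^2$ is
$$J(x)=\frac{\|x\|^2-\|q\|^2}{G}=s(x)+\|r(x)\|^2. \tag{1}$$

A learner run on the translated examples $x_i-q$ responds only to the second term of (1), although the first may account for nearly all of the gap. We therefore give $s$ a coordinate of its own. Define
$$\mu^2=\frac{c^2}{1+c^2},\qquad \zeta=\frac{c\mu}{2},\qquad \rho(x)=1+\frac{s(x)}4,$$
and, on the half-space $s\ge0$,
$$\varphi(x)=\left(\frac{r(x)}{\rho(x)},\ \frac{s(x)}{\mu\rho(x)},\ \zeta\right)\in\mathscr F\oplus\mathbb R^2. \tag{2}$$
The denominator shortens the examples that lie far beyond the current margin, which controls the radius. The constant coordinate keeps the new set separable.

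Dunagan and Vempala [6] also stretch the data between runs of a perceptron. Their goal is feasibility, and their number of rescalings grows with the dimension. The closest idea to ours is the iterative refinement of Adil et al. [1] for $\ell_p$ regression. It splits the objective into a linear term and a remainder, as in (1), and solves a residual problem approximately. The purpose of (2) is to make the residual problem an ordinary margin problem again, with $m$ examples and a controlled condition number.

**Lemma 3.1.** *Let $s(x)\ge0$ and $n(x)=\|\varphi(x)\|^2-\zeta^2$. Then:*

*(a) $J(x)\ge\min(n(x),\mu^2)$;*

*(b) if $n(x)\le1$, then $J(x)\le n(x)+\frac35\mu^2$.*

*Moreover, (c) every point of the convex hull of $\varphi(Z)$ equals $\varphi(x)$ for some $x\in P$.*

**Proof.** By (2), $n\rho^2=\|r\|^2+s^2/\mu^2$. If $J<\mu^2$, then $s<\mu^2$, so $s^2/\mu^2\le s$ and $n\le n\rho^2\le J$. This proves (a).

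If $n\le1$, then, since $\mu\le1$,
$$J=n+\Big(1+\frac n2\Big)s-\Big(\frac1{\mu^2}-\frac n{16}\Big)s^2\le n+\frac32s-\frac{15}{16\mu^2}s^2\le n+\frac35\mu^2,$$
which is (b).

For (c), note that both $\rho$ and $\rho\varphi$ are affine. Given convex weights $a_i$, take convex weights $b_i$ proportional to $a_i/\rho(x_i)$. Then $\varphi(\sum b_ix_i)=\sum a_i\varphi(x_i)$. □

Let the learner return the unit vector $(v,a,b)$, with margin $\nu$ on $\varphi(Z)$. On the half-space $s\ge0$, multiplication by $\rho$ shows that
$$\langle(v,a,b),\varphi(x)\rangle\ge\nu\iff\langle g,x-q\rangle\ge h, \tag{3}$$
where
$$h=\nu-b\zeta,\qquad g=\frac v{\sqrt G}+\frac2G\Big(\frac a\mu-\frac h4\Big)q. \tag{4}$$
The answer is thus a half-space of the original space, and Algorithm 1 intersects it with the one already known.

**Algorithm 1.** Margin rescaling step.

1. **Input:** $Z$, $q$, $\Gamma$ and a $c$-learner.
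2. Run the learner on $\varphi(Z)$, and compute the margin $\nu$ of its answer.
3. Compute $g$ and $h$ by (4).
4. $q'\leftarrow$ the point of least norm of $Q=\{x:\langle q,x-q\rangle\ge0,\ \langle g,x-q\rangle\ge h\}$.
5. $z\leftarrow\min(\max(\nu^2-\zeta^2,0),\mu^2)$.
6. $\Gamma'\leftarrow\big(\|q\|^2+(\mu^2+z/c^2)G\big)^{1/2}$.
7. **Return** $q'$ and $\Gamma'$.

Line 4 is the projection onto two half-spaces used by Haugazeau [9] and by Li and Long [16], and it has a closed form. If $h\le0$, then $q'=q$. Otherwise $q'=\max(h+\langle g,q\rangle,0)\,g/\|g\|^2$, provided that this point lies in $Q$. In the remaining case $q'=q+hg_\perp/\|g_\perp\|^2$, where $g_\perp$ is the component of $g$ orthogonal to $q$.

**Theorem 3.2.** (*MRS Contraction Theorem*): *Let $q$ be a margin vector with $c\Gamma\le\|q\|<\Gamma$, let $\gamma^*\le\Gamma$, and put $\varepsilon=1-\|q\|^2/\Gamma^2$. Then $\varphi(Z)$ is separable, with condition number at most $265c^{-6}K/\varepsilon$. Furthermore, $q'$ is a margin vector, $\gamma^*\le\Gamma'$, and*
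$$1-\frac{\|q'\|^2}{\Gamma'^2}\le\frac{\varepsilon}{1+c^2}. \tag{5}$$

**Proof.** The last coordinate alone gives $\varphi(Z)$ the margin $\zeta$, and $\zeta^2\ge c^4/8$. By (1), $\|r(x_i)\|^2\le R^2/G\le K/\varepsilon$. Also $\rho\ge1$, $s/\rho\le4$ and $\mu^2\ge c^2/2$. Hence the condition number is at most
$$1+\frac8{c^4}\Big(\frac K\varepsilon+\frac{32}{c^2}\Big)\le\frac{265K}{c^6\varepsilon}.$$

By (3), $Q$ contains $Z$. It excludes the origin, so $q'$ is a margin vector. Applying (3) and the Cauchy–Schwarz inequality at $q'$ gives $\|\varphi(q')\|\ge\nu>0$. Lemma 3.1(a), together with $J(q')\ge0$, yields
$$\|q'\|^2\ge\|q\|^2+zG. \tag{6}$$

Next we check the upper bound. Observe that $\mu^2+\mu^2/c^2=1$. If $z=\mu^2$, then $\Gamma'=\Gamma\ge\gamma^*$. If $z<\mu^2$, then $\nu^2\le z+\zeta^2$. The maximal margin of $\varphi(Z)$ is at most $\nu/c$, so Lemma 3.1(c) provides $x\in P$ with
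$$n(x)\le\frac{\nu^2}{c^2}\le\frac z{c^2}+\frac{\mu^2}4\le1.$$
By Lemma 3.1(b), $J(x)\le z/c^2+\mu^2$. Therefore $\gamma^*\le\|x\|\le\Gamma'$.

Finally, put $\Delta=(\mu^2-z)G\ge0$ and $E=\|q\|^2+\mu^2G$. Then $\Gamma'^2=\Gamma^2-\Delta/c^2$ and $E\ge c^2\Gamma^2$. From (6),
$$\|q'\|^2\ge E-\Delta\ge E-\frac{E\Delta}{c^2\Gamma^2}=\frac E{\Gamma^2}\,\Gamma'^2.$$
Since $1-E/\Gamma^2=(1-\mu^2)\varepsilon=\varepsilon/(1+c^2)$, inequality (5) follows. □

Every answer of the learner is therefore useful. A large value of $\nu$ raises the margin, and a small value proves that little margin is left to be gained.

## 4. Rescaled margin algorithm (RMA)

One call on the original data supplies the first pair $(q,\Gamma)$, and the step is then repeated.

**Algorithm 2.** Rescaled margin algorithm.

1. **Input:** $Z$, $\alpha$, $c$ and a $c$-learner.
2. $w\leftarrow$ the answer of the learner on $Z$.
3. $q\leftarrow\gamma(w)w$, $\ \Gamma\leftarrow\gamma(w)/c$.
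4. **While** $\|q\|<(1-\alpha)\Gamma$, **do** $(q,\Gamma)\leftarrow\mathrm{MRS}(Z,q,\Gamma)$.
5. **Return** $q$.

**Theorem 4.1.** (*Margin Amplification Theorem*): *Let $Z$ be separable. After $T\ge1$ calls to the $c$-learner, RMA holds a vector with*
$$\gamma(q)\ge\gamma^*\sqrt{1-(1+c^2)^{-T}}. \tag{7}$$
*It returns a $(1-\alpha)$-approximation after at most $\lceil\ln(1/\alpha)/\ln(1+c^2)\rceil$ calls. Every call is made on a separable set of $m$ examples with condition number at most $265c^{-6}K/\alpha$.*

*If a call with condition number at most $\kappa$ costs at most $B\kappa^\beta$, where $\beta>0$, then all the calls together cost $O(B(K/\alpha)^\beta)$. The implied constant depends only on $c$ and $\beta$.*

**Proof.** After line 3, $q$ is a margin vector, $\gamma^*\le\Gamma$ and $\varepsilon=1-c^2\le(1+c^2)^{-1}$. The hypothesis $\|q\|\ge c\Gamma$ of Theorem 3.2 is equivalent to $\varepsilon\le1-c^2$, so it is preserved. Thus $\varepsilon\le(1+c^2)^{-T}$ after $T$ calls. Since $\gamma(q)\ge\|q\|=\Gamma\sqrt{1-\varepsilon}$, we obtain (7) and the correctness of the stop criterion.

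The loop continues only while $\varepsilon>\alpha$. This gives the bounds on the number of calls and on their condition numbers. More precisely, by (5), a step that is followed by $j$ further steps starts with $\varepsilon>\alpha(1+c^2)^j$. The costs are therefore bounded by a geometric series. □

Apart from the calls, each step needs only the scores of two vectors and a few vector operations. No iteration limit has to be chosen, as it does in IMA, because the learner never receives an infeasible problem.

If only the number of calls matters, $\rho$ can be replaced by $1$. Lemma 3.1 remains true, since now $J=n+s-s^2/\mu^2\le n+\mu^2/4$. The map $\varphi$ becomes affine, and the proof of (7) applies to any compact convex set $P$ that excludes the origin. In particular, $P$ may be the difference of the convex hulls, or reduced convex hulls, of the two classes, a form that affine maps preserve. These are the hard and soft margin SVM with a free bias [3]. So (7) also holds for them, given a $c$-learner for the same problem.

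Theorem 4.1 exchanges accuracy for conditioning. The exchange can also be made in the opposite direction, at the same rate.

**Proposition 4.2.** *Let $\alpha\le1/4$ and $0<\gamma\le1/\sqrt2$. Let $Z$ lie in the unit ball and have $\gamma^*\ge4\gamma\sqrt\alpha$. Then $Z^+=\{(x_i/\sqrt2,\gamma)\}$ lies in the unit ball and has maximal margin at least $\gamma$. If $(w,b)$ is a $(1-\alpha)$-approximation for $Z^+$, then $w$ has margin at least $\gamma^*/2$ on $Z$.*

**Proof.** The bound on the radius is immediate, and the squared maximal margin of $Z^+$ is $\gamma^{*2}/2+\gamma^2$. Let $\theta=\max(\gamma(w),0)$, with $\theta=0$ if $w=0$. By the Cauchy–Schwarz inequality, the margin of $(w,b)$ on $Z^+$ is at most $(\theta^2/2+\gamma^2)^{1/2}$. Hence
$$\theta^2\ge(1-\alpha)^2\gamma^{*2}-4\alpha\gamma^2\ge\Big(\frac9{16}-\frac14\Big)\gamma^{*2}>\frac{\gamma^{*2}}4.\qquad\square$$

Thus, for $K\ge2$ and $\alpha\le1/4$, the following two tasks reduce to each other, up to constant factors in the condition number: attaining $1-\alpha$ at condition number $K$, and attaining one half at condition number $K/\alpha$.

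With the perceptron of Section 2, RMA makes $O(K/\alpha)$ updates, against the bound $O(K/\alpha^2)$ of [8,15]. This order was already known for Gilbert's algorithm [7], and strong convexity has been used to obtain similar gains for other particular methods (e.g. [5]). Theorem 4.1 gives the gain for every $c$-learner.

As an application, suppose that the data are accessed through products of the matrix with rows $x_i\in\mathbb R^d$, or of its transpose, with chosen vectors. We use two results for matrices whose rows lie in the unit ball. Tildes hide polylogarithmic factors in the dimensions and the accuracy.

* Karmarkar et al. [12] find, with $\tilde O(\eta^{-2/3})$ products, a vector $w$ with $\|w\|\le1$ whose scores are all at least $\gamma^*-\eta$.
* Kornowski and Shamir [13, Theorem 5.1] show that, for large $T$, every deterministic algorithm using $T$ products fails to separate some set with $\gamma^*=\tilde\Omega(T^{-3/2})$, where $m$ and $d$ are polynomial in $T$.

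**Corollary 4.3.** *For sets in the unit ball with $\gamma^*\ge\gamma$, where $\gamma>0$ is known, a $(1-\alpha)$-approximation can be found with $\tilde O((\alpha\gamma^2)^{-1/3})$ products. If $\alpha\le1/4$ and $\gamma\le1/\sqrt2$, every deterministic algorithm needs $\tilde\Omega((\alpha\gamma^2)^{-1/3})$ products on some such set.*

**Proof.** Run RMA with $c=1/2$. At each call we know an upper bound on the radius and a lower bound on the margin. They are $1$ and $\gamma$ for the first call. For the others they are $(1/G+16/\mu^2+\zeta^2)^{1/2}$ and $\zeta$, where $G\ge\alpha\gamma^2$. After normalizing the radius, the algorithm of [12], with $\eta$ equal to half the margin bound, acts as a $\frac12$-learner. It uses $\tilde O((\alpha\gamma^2)^{-1/3})$ products.

Once the scores of $q$ are known, the matrix of $\varphi(Z)$ arises from that of $Z$ by a known rank-one correction, a scaling of the rows and two known columns. Each product with it therefore costs one original product. There are $O(\log(2/\alpha))$ calls, which proves the upper bound.

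For the lower bound, Proposition 4.2 turns any algorithm for the problem into one that separates all sets of margin $4\gamma\sqrt\alpha$ with the same number of products. Now apply [13]. □

At the price of a dependence on the dimension, the black box need not guarantee any margin at all. This possibility already follows from the polyhedral approximation of the ball by Ben-Tal and Nemirovski [2]. With Theorem 4.1 a crude approximation is enough, and the conditioning stays linear in $1/\alpha$.

**Corollary 4.4.** *Let $Z\subset\mathbb R^d$ be separable. Suppose that a procedure returns some separating vector at cost at most $f(\kappa)$ whenever the condition number is at most $\kappa$, where $f$ is known and nondecreasing. Then a $(1-\alpha)$-approximation can be found with $O(\log(2/\alpha)\log(2K/\alpha))$ runs of the procedure. Each run has $m+O(d)$ examples in dimension $O(d)$ and costs at most $f(O(K/\alpha+d))$.*

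**Proof.** We build a $c$-learner with a universal $c$. Scale its input so that $R=1$. By Kashin's theorem (see [17]), there are a universal $C\ge1$ and a $d\times2d$ matrix $U$ with orthonormal rows such that every unit vector equals $Uv$ for some $v$ with $\|v\|_\infty\le C/\sqrt d$. For $\theta=1,\frac12,\frac14,\dots$, form the examples
$$(U^\top x_i,\,-\theta/2),\quad i\le m,\qquad\qquad(\pm e_j,\,2C/\sqrt d),\quad j\le2d.$$
They have norm $O(1)$. If $\theta\le\gamma^*$ and $v$ represents the optimal unit normal, then $(v,1)$ has norm $O(1)$ and scores at least $\min(\theta/2,C/\sqrt d)$. The condition number is then $O(\theta^{-2}+d)$.

Run the procedure with the corresponding budget for each $\theta$ in turn. The first success occurs at some $\theta\ge\gamma^*/2$. The separator $(v,b)$ found has $\|v\|_\infty<2Cb/\sqrt d$, so $\|Uv\|\le3Cb$, while $\langle Uv,x_i\rangle>\theta b/2$. Hence $\gamma(Uv)\ge\gamma^*/(12C)$. On an input of condition number $\kappa$, this learner makes $O(\log2\kappa)$ runs, each of cost at most $f(O(\kappa+d))$. Theorem 4.1 completes the proof. □

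## 5. Algorithm in dual variables and for other norms

RMA does not need explicit feature vectors. Let $k_{ij}=\langle x_i,x_j\rangle$, and keep $q$ as a linear combination of the examples, together with its scores $f_i=\langle q,x_i\rangle$. Writing $s_i=2(f_i-\|q\|^2)/G$ and $\rho_i=1+s_i/4$, the learner is given the kernel
$$k'_{ij}=\frac1{\rho_i\rho_j}\left(\frac{k_{ij}-f_i-f_j+\|q\|^2}{G}+\frac{s_is_j}{\mu^2}\right)+\zeta^2.$$
Each entry costs one evaluation of the original kernel. If the learner returns $\sum_ia_i\varphi(x_i)$, then $v=\sum_ia_i(x_i-q)/(\rho_i\sqrt G)$. So $g$ and $q'$ are combinations of $q$ and the learner's support vectors, and the final classifier is an expansion in the original kernel. The soft margin used in [15] only adds a constant to the diagonal of $(k_{ij})$, so it is covered as well.

Gentile [8] considers margins for other norms. For $1<p<\infty$ and $Z\subset\mathbb R^d$, the *$\ell_p$ margin* of $w$ is $\min_i\langle w,x_i\rangle/\|w\|_{p/(p-1)}$. In this setting $\gamma^*=\min_{x\in P}\|x\|_p$ and $R=\max_i\|x_i\|_p$.

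For voting classifiers, whose weights sum to one, a target margin can simply be subtracted from all entries of the data (cf. [18]). For $\ell_p$, the remainder in the analogue of (1) mixes squares and $p$th powers [1]. It can nevertheless be measured by a pure $\ell_p$ norm in a larger space. The next lemma derives this from classical estimates for sums of independent random variables [11,19]. Put $\Psi(x)=\|x\|_p^p$, $p_-=\min(p,2)$ and $p_+=\max(p,2)$.

**Lemma 5.1.** *Let $q\ne0$, $G>0$, $k=\Psi(q)/G$ and*
$$B(\delta)=\big(\Psi(q+\delta)-\Psi(q)-\langle\nabla\Psi(q),\delta\rangle\big)/G.$$
*There is a linear map $L$ into a finite-dimensional $\ell_p$ space such that, for a constant $C$ depending only on $p$:*

*(a) $B(\delta)\ge\min(\|L\delta\|_p,1)^{p_+}/C$;*

*(b) if $\|L\delta\|_p\le1$, then $B(\delta)\le1/4$;*

*(c) $\|L\delta\|_p\le C(1+k)^{1/p_-}\|\delta\|_p/\|q\|_p$.*

**Proof.** Scale so that $\|q\|_p=1$, and write $\asymp$ for equality up to factors depending only on $p$. Let $\omega(t)=t^2$ for $|t|\le1$ and $\omega(t)=|t|^p$ otherwise. The ratio $(|1+t|^p-1-pt)/\omega(t)$ is continuous and positive for $t\neq0$, with finite positive limits at $0$ and $\pm\infty$. Therefore $B\asymp M$, where
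$$M(\delta)=k\sum_{q_j\ne0}|q_j|^p\,\omega(\delta_j/q_j)+k\sum_{q_j=0}|\delta_j|^p.$$

For $\delta\ne0$, define $\lambda=\lambda(\delta)>0$ by $M(\delta/\lambda)=1$. For $0\le t\le1$ we have $t^{p_+}M(\delta)\le M(t\delta)\le t^{p_-}M(\delta)$. Hence $M(\delta)\ge\min(\lambda,1)^{p_+}$, and $M(\delta)\le\lambda$ when $\lambda\le1$. If $\|\delta\|_p=1$, then $M(\delta)\le2k$. This follows from $\omega(t)\le|t|^p$ when $p\le2$, and from $\omega(t)\le t^2+|t|^p$ and Hölder's inequality when $p>2$. Thus $\lambda(\delta)\le(1+2k)^{1/p_-}\|\delta\|_p$. It now suffices to find a linear map $L_0$ with $\|L_0\delta\|_p\asymp\lambda(\delta)$, and to let $L$ be a large constant multiple of it.

For each $j$ with $q_j\ne0$, take $\lceil k\rceil$ symmetric random variables $\xi_{jl}$, all independent. Let $|\xi_{jl}|=1/|q_j|$ with probability $k|q_j|^p/\lceil k\rceil$, and $\xi_{jl}=0$ otherwise. Define
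$$L_0\delta=\Big(\sum_{j,l}\delta_j\xi_{jl},\ \ (k^{1/p}\delta_j)_{q_j=0}\Big).$$
The first component lies in $L_p$ of a finite probability space, which is an $\ell_p$ space. The first term of $M$ equals $\sum_{j,l}\mathbb E\,\omega(\delta_j\xi_{jl})$. By homogeneity, it remains to prove the following for independent symmetric $X_l$ and some $C_1=C_1(p)$:
$$\sum_l\mathbb E\,\omega(X_l)\le1\ \Rightarrow\ \mathbb E\Big|\sum_lX_l\Big|^p\le C_1,\qquad \mathbb E\Big|\sum_lX_l\Big|^p\le\frac1{C_1}\ \Rightarrow\ \sum_l\mathbb E\,\omega(X_l)\le\frac12.$$

For $p\ge2$, both implications follow from Rosenthal's inequality [19], which states that $\mathbb E|\sum X_l|^p\asymp(\sum\mathbb EX_l^2)^{p/2}+\sum\mathbb E|X_l|^p$.

For $p<2$, put $V=\sum X_l^2$. Khintchine's inequality gives $\mathbb E|\sum X_l|^p\asymp\mathbb EV^{p/2}$. The first implication follows from Jensen's inequality and
$$V^{p/2}\le\Big(\sum_{|X_l|\le1}X_l^2\Big)^{p/2}+\sum_{|X_l|>1}|X_l|^p.$$
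For the second, observe that $\sum_l\omega(X_l)\mathbf 1[V-X_l^2\le1]\le2V^{p/2}$. Indeed, if a counted term has $|X_l|>1$, it is the only one counted. Otherwise either no term is counted or the sum is at most $V\le2$. Taking expectations, and using independence and Markov's inequality, we get
$$(1-\mathbb EV^{p/2})\sum_l\mathbb E\,\omega(X_l)\le2\,\mathbb EV^{p/2}.\qquad\square$$

**Theorem 5.2.** *Let $1<p<\infty$, and suppose that a $c$-learner for the $\ell_p$ margin is available in every finite dimension. For separable $Z$, a $(1-\alpha)$-approximation of the maximal $\ell_p$ margin can be found with $O(\log(2/\alpha))$ calls. Each call has $m$ examples, possibly in a larger dimension, and its ratio of radius to margin is $O((R/\gamma^*)\alpha^{-1/p_-})$. The constants depend only on $p$ and $c$.*

**Proof.** We maintain $q\neq0$ and $G>0$ such that
$$\langle\nabla\Psi(q),x_i-q\rangle\ge0\ \text{ for all } i,\qquad\gamma^{*p}\le\Psi(q)+G.$$
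The first condition says that the normal $\nabla\Psi(q)$ has margin at least $\|q\|_p$. It holds whenever $q$ minimizes $\Psi$ on a closed convex set containing $Z$. Initially, let $q$ minimize $\Psi$ on the half-space obtained from one call on $Z$. Then $\|q\|_p\ge c\gamma^*$, and we take $G=(c^{-p}-1)\Psi(q)$.

In each step, put $s(x)=\langle\nabla\Psi(q),x-q\rangle/G$, so that $J(x)=(\Psi(x)-\Psi(q))/G=s(x)+B(x-q)$. Call the learner on the images of the examples under
$$\varphi(x)=\Big(\frac{L(x-q)}{1+s(x)},\ \frac{3s(x)}{1+s(x)},\ \frac c4\Big),$$
and let $\nu$ be the margin obtained.

Suppose that $\nu\ge c/2$. As in (3), the answer and the condition $s\ge0$ define an intersection $Q\supset Z$ of two half-spaces on which $\|\varphi\|_p\ge c/2$. At each point of $Q$, either $\|L(x-q)\|_p\ge c/8$ or $s\ge c/24$. By Lemma 5.1(a), $J\ge\eta$ on $Q$, where $\eta=\min((c/8)^{p_+}/C,\ c/24)$. We replace $q$ by the minimizer of $\Psi$ on $Q$.

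Suppose instead that $\nu<c/2$. The argument of Lemma 3.1(c) gives $x\in P$ with $\|\varphi(x)\|_p<1/2$. Then $s(x)<1/5$ and $\|L(x-q)\|_p<1$, so $J(x)<1/2$ by Lemma 5.1(b). We keep $q$.

In both cases the invariants hold with $(1-\eta)G$ in place of $G$, and $\Psi(q)$ does not decrease. After $O(\log(2/\alpha))$ steps we have $G\le\alpha\Psi(q)$, which implies $\|q\|_p\ge(1-\alpha)\gamma^*$. Before that, $k<1/\alpha$. Each submitted set has margin at least $c/4$, and Lemma 5.1(c), with $\|x_i-q\|_p\le2R$, bounds its radius. □

The dimension of $L$, as constructed, can be exponential. Theorem 5.2 bounds the number and the conditioning of the calls, and makes no claim about running time.

## 6. Hard data sets and lower bounds

We return to the Euclidean margin. In this section the learner is an oracle. Its answer is *admissible* if it correctly reports that the submitted set is not separable, or gives a unit vector with at least $c$ times the maximal margin, together with the margin of that vector.

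A *linear reduction* is a deterministic procedure that accesses $Z\subset\mathbb R^d$ through three operations, in any order:

1. It asks for all $m$ scores of a chosen vector.
2. It reads an example. At most $N$ examples may be read.
3. It makes a *round* of simultaneous calls. Each call submits vectors $y_k=A(\sum_it_{ki}x_i)+b_k$, for a chosen linear map $A$ into a Euclidean space, numbers $t_{ki}$ and vectors $b_k$.

The total number of score queries and submitted vectors may be arbitrarily large, but must be bounded independently of $d$. The model allows reweighting, subsampling, projective maps, artificial examples and $N$ perceptron updates. RMA is a linear reduction with $N=0$ and one call per round.

**Theorem 6.1.** *Fix $m>N$ and a linear reduction with at most $T$ rounds. For sufficiently large $d$, there are an orthonormal set of $m$ examples and admissible answers for which its output $w$ satisfies*
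$$\gamma(w)\le\gamma^*\sqrt{1-(1-N/m)(1-c^2)^T}.$$

**Proof.** We maintain the set $I$ of unread indices, a subspace $H$, vectors $o_1,\dots,o_m$ orthogonal to $H$, and a number $\tau$. The invariant is that, for every orthonormal family $(u_i)_{i\in I}$ in $H$, the examples
$$x_i=o_i+\tau u_i\quad(i\in I),\qquad x_i=o_i\quad(i\notin I)$$
are orthonormal and make all earlier answers correct. Initially $H=\mathbb R^d$, $\tau=1$ and $o_i=0$.

For a score query $w$, replace $H$ by $H\cap w^\perp$. The scores are then determined. When example $j$ is read, fix a unit vector $u_j\in H$, add $\tau u_j$ to $o_j$, remove $j$ from $I$, and replace $H$ by $H\cap u_j^\perp$.

Now consider a round. Each submitted vector has the form $y_k=f_k+A\sum_{i\in I}\tau t_{ki}u_i$, where $f_k$ does not depend on the $u_i$. For each call, shrink $H$ so that $A(H)$ is orthogonal to all its $f_k$, and so that $\|Ax\|=\lambda\|x\|$ on $H$ for some $\lambda\ge0$. The latter is possible while keeping half of the dimension, rounded down. To see this, pair the eigenvectors of the form $\|Ax\|^2$ on $H$ across a median eigenvalue. In the plane of each pair, choose a unit vector at which the form equals that median, and take the span of these vectors.

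Next choose an orthonormal family $(v_i)_{i\in I}$ in $H$, and let $H'$ be its orthogonal complement in $H$. From now on we allow only families
$$u_i=cv_i+\sqrt{1-c^2}\,u_i',\qquad(u_i')\text{ orthonormal in }H'.$$
This has the form required by the invariant, with $H'$, $o_i+c\tau v_i$ and $\tau\sqrt{1-c^2}$.

The Gram matrix of each submitted set does not depend on the $u_i$. If the set is not separable, we report this. Otherwise its optimal unit normal is $w^*=f+A\sum_ia_iu_i$, where $f$ is a combination of the $f_k$, and neither $f$ nor the $a_i$ depend on the $u_i$. Put
$$\hat w=f+\frac1cA\sum_ia_iv_i.$$
Since $\langle v_i,u_j\rangle=c\langle u_i,u_j\rangle$, the vectors $\hat w$ and $w^*$ have the same score on every $y_k$. Moreover $\|\hat w\|^2=\|f\|^2+\lambda^2\sum a_i^2/c^2\le1/c^2$. So $\hat w/\|\hat w\|$ is an admissible answer, and neither it nor its margin depends on the $u_i'$.

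Each shrinking of $H$ halves its dimension or lowers it by a bounded amount, so a large enough $d$ allows all of them. At the end, make $H$ orthogonal to the output $w$ and fix the remaining vectors. The mean $\bar x$ of the examples has $\|\bar x\|^2=1/m=\gamma^{*2}$. Its component in $H$ has squared norm
$$\tau^2|I|/m^2\ge(1-c^2)^T(1-N/m)\,\gamma^{*2}.$$
As $w\perp H$ and $\gamma(w)\le\langle w,\bar x\rangle/\|w\|$, the bound follows. □

Comparing with (7), the best possible exponential rate per round lies between $\ln(1+c^2)$ and $-\ln(1-c^2)$. The ratio of these numbers is below $1.3$ for $c\le1/2$ and tends to one as $c\to0$. Parallel calls cannot improve on RMA by more than this factor.

It remains to ask whether subtracting the margin vector would have been enough. Suppose that we call the learner on the examples $x_i-q$, starting from $q=0$, and combine the two half-spaces as in Algorithm 1. The translated set has maximal margin at least $\gamma^*-\|q\|$, so
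$$\|q'\|^2\ge\|q\|^2+\|q'-q\|^2\ge\|q\|^2+c^2(\gamma^*-\|q\|)^2.$$
With $\varepsilon=1-\|q\|^2/\gamma^{*2}$, this gives $\varepsilon'\le\varepsilon-c^2\varepsilon^2/4$, so $O(1/(c^2\alpha))$ calls suffice. The dependence on $\alpha$ cannot be improved, even with the help of mistake-driven updates.

A *translation reduction* is a deterministic procedure that accesses the data only in two ways. It may call the learner on sets $\{x_i-q\}$, for any $q$. It may also make *error queries* $(w,\theta)$, which return some example with $\langle w,x_i\rangle<\theta$ or report that there is none. Any bound $N$ on the number of error queries may be fixed in advance.

**Theorem 6.2.** *If a translation reduction with at most $T$ calls and $N$ error queries finds a $(1-\alpha)$-approximation on every separable set, in every dimension and for all admissible answers, then*
$$T\ge\frac{(1-c^2)(1-\alpha)^2}{2c^2\alpha}.$$

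**Proof.** We may assume that exactly $T$ calls are made. Fix $\eta>0$ with $c^2(1+\eta)<1$. Call a unit vector *fresh* if it is orthogonal to all vectors mentioned so far. Such vectors exist if the dimension is large enough.

Start with one example, a unit vector $u_0$, and set $u=u_0$. The $t$th call will create a unit vector $n_t$. Write $P_t=\{x:\langle n_j,x\rangle\ge c\text{ for all }j\le t\}$. We maintain that $\langle u,u_0\rangle=1$, that $\|u\|^2\le1+\eta$, and that every example lies in the current $P_t$ and satisfies $\langle u,x\rangle\ge1$.

At the $t$th call, with translation $q$, take a fresh $f$ and put
$$n_t=cu+\sqrt{1-c^2\|u\|^2}\,f,\qquad\nu=\max_{j\le t}\big(c-\langle n_j,q\rangle\big).$$
The existing examples lie in $P_t$, and $\langle n_j,u_0\rangle=c$ for all $j$. Add the example $x=q+\max(\nu,0)u_0/c$. It lies in $P_t$, and the constraint for $n_t$ gives $\langle u,x\rangle\ge1$.

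If $\nu\le0$, the translated set contains the origin, and we report that it is not separable. Otherwise we return a maximizing $n_j$. Its margin on the final translated set is exactly $\nu$, attained at $u_0-q$. The answer is admissible because $\|x-q\|=\nu/c$.

At an error query $(w,\theta)$, report that there is no error if $\langle w,y\rangle\ge\theta$ throughout $P_t$. Otherwise choose $y\in P_t$ with $\langle w,y\rangle<\theta$, and then a fresh $f$. Add $\sqrt{\eta/(N+1)}\,f$ to $u$, and return the new example $y+\Lambda f$, with $\Lambda$ so large that its inner product with $u$ is at least one. The invariants are preserved.

For $i\neq j$, the construction gives $c^2\le\langle n_i,n_j\rangle\le c^2(1+\eta)$. Hence
$$y=\frac{c}{1+(T-1)c^2}\sum_{j\le T}n_j\ \in P_T,\qquad\|y\|^2\le\frac{(1+\eta)c^2T}{1+(T-1)c^2}.$$
After the reduction outputs $w$, add a last example $y+\Lambda f$ in the same way as for an error query. Then $\gamma(w)\le\|y\|$, whereas $u$ shows that $\gamma^*\ge(1+\eta)^{-1/2}$. Since $\eta$ can be arbitrarily small,
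$$(1-\alpha)^2\le\frac{c^2T}{1-c^2+c^2T},$$
and the claim follows by rearranging. □

## 7. Discussion

On separable data, a method that guarantees a known constant fraction of the maximal margin can be turned into a margin maximizer without being modified. For fixed $c$, logarithmically many calls suffice, and their conditioning is $O(K/\alpha)$. A faster constant-factor algorithm therefore gives a faster algorithm for every accuracy, in any model where the map (2) can be applied to the examples. As with IMA, the process can be interrupted after any call, and it then also provides an upper bound on the optimum.

The results are theoretical, and we have not tested RMA experimentally. The factor $265c^{-6}$ was not optimized. The lower bounds concern deterministic reductions in high dimension, and that of Theorem 6.2 places no bound on the radius. The exact optimal contraction factor, which lies between $1-c^2$ and $1/(1+c^2)$, remains open.
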